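# Theory and Algorithm for Polynomial-Time Learning under Batch Distribution Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of the information in past time segments can be extracted in polynomial time. We consider least-squares regression with linear predictors bounded in $\ell_p$-norm, $1\le p\le 2$, and drift measured in total variation. With a drift of $\delta$ per sample point, existing reweighting guarantees give excess loss $\delta^{1/3}$, while the minimax rate is $\delta^{2/5}$. We prove that the minimax rate can be attained in polynomial time if $p\ge 4/3$ and, under the bipartite planted clique conjecture, only if $p\ge 4/3$. For $n$ target points and a large past segment at distance $n^{-1/2}$, we determine the best polynomial-time exponent for every $p$ under the same conjecture: the rate is $n^{-(3p-2)/(4p-2)}$. Thus drift alone creates a gap between statistics and computation in a convex problem that has none for i.i.d. data. Our algorithm learns one signed weight per sample point jointly with the hypothesis.

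## 1 Introduction

When a distribution changes over time, the learner typically holds a small sample from the current period and much larger samples from earlier ones. The usual remedy is to weight the data and minimize the weighted loss. Sliding windows are rate-optimal for binary classification (Bartlett, 1992; Barve and Long, 1997; Long, 1999). Mohri and Muñoz Medina (2012) extended the upper bounds to general losses through the discrepancy, and Mazzetto and Upfal (2023) made the window adaptive.

Awasthi, Cortes, and Mohri (2023) studied the batch version of this problem. They proposed to learn a weight for every sample point together with the hypothesis, and reported gains for norm-regularized linear regression. Their guarantee, like the earlier ones, is a weighted distance to the target plus the complexity of the weighted sample. To reach accuracy $\epsilon$, it needs about $\epsilon^{-2}$ points within distance $\epsilon$ of the target. This leaves open whether learned weights can make use of data farther away, and whether any efficient method can.

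We answer both questions for $\ell_p$-bounded linear regression, a family that runs from the Lasso to ridge regression. Statistically, the value of $p$ is irrelevant: points at distance up to $\sqrt\epsilon$ are useful for every $p$. Computationally, it is decisive. For $p=2$, an efficient algorithm extracts all the information in those points. For $p=1$, under the ordinary planted clique conjecture, no efficient algorithm improves on the exponent of a sliding window. Under gradual drift, the boundary for efficient minimax learning is exactly $p=4/3$.

Our results assume neither a well-specified model nor a well-conditioned covariance, and they depend only logarithmically on the dimension. They are therefore distinct from the recent fast rates of Huang and Wang (2025) and Brock and Nagler (2026a,b), which analyze a single window or weighting. Appendix A discusses other related work and the origins of our techniques.

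Section 2 describes the scenario and Section 3 states the results. Section 4 presents the algorithm, and Section 5 proves the computational lower bound.

## 2 Learning Scenario

Fix $p\in[1,2]$ and let $q\in[2,\infty]$ satisfy $1/p+1/q=1$. Inputs $x\in\mathbb R^d$ satisfy $\|x\|_q\le1$, labels lie in $[-1,1]$, and $\mathsf H=\{h\in\mathbb R^d:\|h\|_p\le1\}$. The loss of a predictor $f$ is
$$\mathcal L(\mathsf P,f)=\tfrac14\,\mathbb E_{\mathsf P}(f(x)-y)^2,$$
where $h(x)=h\cdot x$ for $h\in\mathsf H$.

The learner receives independent samples from segments $\mathsf D_1,\dots,\mathsf D_{T+1}$. It is also given an upper bound on the total variation distance, $\mathrm{TV}$, from each segment to the target $\mathsf D=\mathsf D_{T+1}$. We list the points as $z_1,\dots,z_m$ in order of these bounds, so that
$$z_i=(x_i,y_i)\sim\mathsf P_i,\qquad \mathrm{TV}(\mathsf P_i,\mathsf D)\le\Delta_i,\qquad \Delta_1\le\dots\le\Delta_m .$$
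The goal is a small excess loss $\mathcal E(f)=\mathcal L(\mathsf D,f)-\min_{h\in\mathsf H}\mathcal L(\mathsf D,h)$.

Two instances are of particular interest.

- **Two segments.** There are $n$ target points and $n^2$ points from a past segment within distance $n^{-1/2}$. At this distance, either segment alone gives excess loss of order $n^{-1/2}$.
- **Gradual drift.** There are $m=\lceil1/\delta\rceil$ points and $\mathrm{TV}(\mathsf P_i,\mathsf P_{i-1})\le\delta$, with $\mathsf P_0=\mathsf D$. Thus $\Delta_i=i\delta$.

A learner *attains exponent* $\beta$ if, for all large $m$, all $d\le m$ and all admissible distributions, it achieves $\mathcal E\le n^{-\beta}$ (respectively $\mathcal E\le\delta^\beta$) with probability at least $1/2$. It is *efficient* if it runs in time polynomial in $m$ and its predictor, which need not be linear, can be evaluated in polynomial time. The *minimax exponent* is the supremum of the attainable exponents. The *efficient exponent* is the same supremum over efficient learners.

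Our computational lower bounds use the following weak form of a conjecture of Brennan and Bresler (2020).

**Conjecture (bipartite planted clique).** *Fix $\theta\in(0,1]$ and $\kappa\in(0,1/2)$, and let $d=\lceil N^\theta\rceil$. No randomized polynomial-time test distinguishes the following two matrices with error probabilities tending to zero: a uniform $N\times d$ sign matrix, and such a matrix in which a uniformly random $\lceil N^\kappa\rceil\times\lceil d^\kappa\rceil$ submatrix has been set to $+1$.*

We write $\|v\|_A^2=v^\top Av$. The symbol $\lesssim$ hides absolute constants.

## 3 Learning Bounds for Batch Drifting Scenarios

For an accuracy $\epsilon\in(0,1/2]$, let $L=\lceil C_0\log(2d/\epsilon)\rceil$, where $C_0$ is a sufficiently large absolute constant. Define window sizes and tolerances by
$$w_j=2^j\lceil\epsilon^{-2/p}\rceil,\qquad \tau_j=2^{jq/4}\epsilon,\qquad j=0,\dots,J,$$
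where $J$ is the first index with $w_J\ge\epsilon^{-2}$. For $p=1$, this means $J=0$ and $\tau_0=\epsilon$. Consider the condition
$$m\ge Lw_J\quad\text{and}\quad \Delta_{Lw_j}\le\tau_j\ \text{ for } j=0,\dots,J. \tag{$\mathrm C_p$}$$

We first give a guarantee for arbitrary segment sizes and distances.

**Theorem 1.** *Under $(\mathrm C_p)$, the algorithm MDRIFT of Section 4 runs in time polynomial in $d$ and $1/\epsilon$. With probability at least $1-\epsilon$, it returns $h\in\mathsf H$ with $\mathcal E(h)\lesssim L^6\epsilon$.*

The proof is in Appendix B. The next theorem limits all efficient learners.

**Theorem 2.** *Under the bipartite planted clique conjecture, the efficient exponent is at most $\frac{3p-2}{4p-2}$ for two segments and at most $\frac{3p-2}{6p-3}$ for gradual drift. For $p=1$, the ordinary planted clique conjecture suffices.*

To interpret these results we need a statistical benchmark, proved in Appendix C.

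**Proposition 3.** *Let $p\in[1,2]$.*

*(a) Under $(\mathrm C_2)$, there is a learner, not necessarily efficient, with $\mathcal E\lesssim L^6\epsilon$ with probability at least $1-\epsilon$.*

*(b) Let $k\le\min(d,1/\epsilon)$ be a power of two. Suppose that at most $k/(16\epsilon)$ of the $\Delta_i$ are smaller than $\epsilon\sqrt k$. Then, for every learner, there are distributions with $\mathrm{TV}(\mathsf P_i,\mathsf D)\le\Delta_i$ and $\mathrm{TV}(\mathsf P_i,\mathsf P_{i'})\le|\Delta_i-\Delta_{i'}|$ for which $\mathcal E\gtrsim\epsilon$ with probability more than $1/2$, provided $k$ exceeds an absolute constant.*

**Corollary 4.** *The exponents are as follows. Only the upper bounds on the efficient exponent that fall below the minimax exponent use the conjecture.*

| Scenario | Reweighting guarantee | Efficient exponent | Minimax exponent |
|---|---|---|---|
| Two segments, $1\le p\le2$ | $1/2$ | $\frac{3p-2}{4p-2}$ | $2/3$ |
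| Gradual drift, $4/3\le p\le2$ | $1/3$ | $2/5$ | $2/5$ |
| Gradual drift, $1\le p<4/3$ | $1/3$ | between $\frac p{p+2}$ and $\frac{3p-2}{6p-3}<\frac25$ | $2/5$ |

*Proof.* For gradual drift, $(\mathrm C_p)$ asks that $\delta L\le\min_j\tau_j/w_j$. If $q\ge4$, the minimum is at $j=0$ and is at least $\epsilon^{1+2/p}/2$. If $q\le4$, it is at $j=J$ and is at least $\epsilon^{5/2}/4$, since $\tau_J\ge\sqrt\epsilon/2$ and $w_J\le2\epsilon^{-2}$.

For two segments, only windows with $Lw_j>n$ contain past points. For these, $\tau_j\ge\epsilon\,(n\epsilon^{2/p}/2L)^{q/4}$, or $\tau_0=\epsilon$ if $p=1$. This is at least $n^{-1/2}$ once $\epsilon\ge\sqrt{2L}\,n^{-(q+2)/(2q+2)}$, and $\frac{q+2}{2q+2}=\frac{3p-2}{4p-2}$.

In both cases $m\ge Lw_J$ for large $m$. Theorems 1 and 2 now give the efficient exponents. The same computations with $q=2$ and Proposition 3(a) show that the minimax exponents are at least $2/5$ and $2/3$.

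For the converse, apply Proposition 3(b) with $k\asymp\delta^{-2/5}$ and $\epsilon=1/k$, or with $k\asymp n^{1/3}$ and $\epsilon\asymp n^{-2/3}$. The first column comes from minimizing $\Delta_w+w^{-1/2}$ over $w$. ∎

**Analysis of the bounds.** Condition $(\mathrm C_p)$ requires only about $\epsilon^{-2/p}$ points within distance $\epsilon$. It tolerates distance about $\sqrt\epsilon$ for the bulk of the sample. Between these extremes, the tolerance grows as $w^{q/4}$ in the window size $w$. Gradual drift accumulates linearly in $w$, so the bottleneck moves from the largest window to the smallest at $q=4$, that is, at $p=4/3$. Theorem 2 shows that this transition belongs to the problem itself. The two bounds in the last row of the table agree at $p=1$ and $p=4/3$, and differ by less than $0.01$ in between.

## 4 Drifting Distributions Algorithm

### 4.1 MDRIFT Algorithm

MDRIFT (multilevel drift) alternates between learning weights and updating the hypothesis. It estimates the gradient on the largest window, then corrects for the drift between each window and the window of half its size.

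Split the sample into $L$ subsequences according to the index modulo $L$, numbered $0,\dots,L-1$. Under $(\mathrm C_p)$, the first $w_j$ points of each have laws within distance $\tau_j$ of $\mathsf D$. Call the first $w_0$ points of subsequence $0$ the *pilot sample*, and let $\widehat\Sigma$ be the average of $xx^\top$ over it.

Start from $h_0=0$. For $k=1,\dots,L-1$, relabel the first $w_J$ points of subsequence $k$ as $z_1,\dots,z_{w_J}$ and set $r(z)=(h_{k-1}\cdot x-y)/2\in[-1,1]$. Then perform two steps.

1. For each $j=1,\dots,J$, solve program (2) below to get weights $\alpha^{(j)}$ supported on the first $w_j$ points. Set
$$\widehat G=\sum_{i\le w_J}\Big(\frac1{w_J}+\sum_{j=1}^J\alpha^{(j)}_i\Big)r(z_i)x_i .$$
2. Update the hypothesis:
$$h_k\in\operatorname*{argmin}_{h\in\mathsf H}\ \widehat G\cdot(h-h_{k-1})+\|h-h_{k-1}\|_{\widehat\Sigma}^2. \tag{1}$$

The output is $h_{L-1}$.

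### 4.2 Drift Estimation

No correction is needed when $p=1$, so assume $p>1$. The corrections use a feature map under which each hypothesis is the sum of a Euclidean part and a small combination of bounded features.

**Lemma 1.** *There is an explicit map $\phi$ into $\mathbb R^{d'}$, with $d'\le Ld$, and a set $\mathcal A$ of $d'$ vectors, such that $\|\phi(x)\|_2\le1$ and $|\langle a,\phi(x)\rangle|\le1$ for all $a\in\mathcal A$. Moreover, for every $g\in\mathsf H$ and $\gamma>0$, there are $u$ and $v=\sum_{a\in\mathcal A}c_aa$ with*
$$g\cdot x=\langle u+v,\phi(x)\rangle\ \text{ for all }x,\qquad \|u\|_2^2\le L\gamma^{2-q},\qquad \|c\|_1\le L\gamma .$$

Fix a level $j\ge1$ and write $w=w_j$ and $\tau=\tau_j$. Let $\widehat\Gamma$ be the average of $\phi\phi^\top$ over the pilot sample, and set
$$\gamma=\epsilon\sqrt w,\qquad\lambda=L\epsilon\gamma^{q-2},\qquad M=\widehat\Gamma+\lambda I .$$
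Let $\psi(z)=r(z)\phi(x)$. Let $s_i=1$ for $i\le w/2$ and $s_i=-1$ otherwise. The empirical mean of $\psi$ over the half window, minus its mean over the full window, is
$$Y=\frac1w\sum_{i\le w}s_i\psi(z_i).$$
Define two symmetric convex sets:
$$\mathcal C=\big\{e:\ |\langle\lambda M^{-1}a,e\rangle|\le L^2/\sqrt w\ \ \forall a\in\mathcal A\big\},$$
$$\mathcal C'=\big\{e:\ |\langle a,e\rangle|\le L^2/\sqrt w\ \ \forall a\in\mathcal A,\ \ \|e\|_2\le L^2\sqrt{\tau/w}\big\}.$$
With $f_\alpha=\sum_{i\le w}\alpha_i\psi(z_i)$, the weights solve
$$\min_{\alpha\in\mathbb R^w}\ \|Y-f_\alpha\|^2_{M^{-1}}\quad\text{subject to}\quad\|\alpha\|_1\le L^2\tau,\quad Y-f_\alpha\in\mathcal C+\mathcal C'. \tag{2}$$
If the program is infeasible, set $\alpha=0$.

The true drift moves only $O(\tau)$ of the probability mass, whereas the weights defining $Y$ have total mass one. The $\ell_1$ constraint exploits this difference to remove noise. The set $\mathcal C$ accommodates ordinary sampling noise, and $\mathcal C'$ the additional noise from drifted points.

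**Computational complexity.** The algorithm solves $O(L^2)$ convex programs of polynomial size. It suffices to solve each to additive accuracy $\epsilon$, with the constraints of (2) relaxed by a factor of two. This changes only the constants in the analysis.

### 4.3 Relationship with Other Reweighting Algorithms

The weights in (2) depend on individual labels and on the current hypothesis. The next result shows that, for label-independent weights, the classical exponents cannot be improved by a better analysis.

**Proposition 5.** *Let $p=2$ and let $k\le d$ be even. Call a point near if $\Delta_i<1/k$, and suppose there are at most $k^2/256$ near points. Fix any rule that computes non-negative weights from the inputs and the $\Delta_i$. Allow one non-negative multiplier for the near weights, another for the remaining weights, and a ridge parameter, all chosen in hindsight. There are distributions satisfying the constraints of Proposition 3(b) for which the minimum-norm weighted ridge solution in $\mathsf H$ has $\mathbb E\,\mathcal E\gtrsim1/k$.*

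The proof is in Appendix D. The bound is of order $\delta^{1/3}$ for gradual drift. It is of order $n^{-1/2}$ for two segments, where it covers every choice of per-segment weights.

## 5 Computational Lower Bound

*Proof of Theorem 2.* We adapt the reduction of Berthet and Rigollet (2013). Suppose an efficient learner attains an exponent above the stated value. In terms of $q$, that value is $\frac{q+2}{2q+2}$ for two segments and $\frac{q+2}{3q+3}$ for gradual drift.

Take $\theta=q/(q+1)$, with $\theta=1$ if $q=\infty$, and take $\kappa$ sufficiently close to $1/2$. We construct a test that works for any $K\asymp N^\kappa$ planted rows and any set $Q$ of $k\asymp d^\kappa$ planted columns.

*Sample points.* Let $R=\lceil\log N\rceil$, $n=\lfloor N/R^2\rfloor$ and $\pi=K/N$. Use only the first $2nR=o(N)$ rows. The laws of $s$ draws with and without replacement from a two-color urn of size $N$ differ by $O(s/N)$ in total variation (Diaconis and Freedman, 1980). We may therefore assume that these rows are planted independently with probability $\pi$.

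Map a row $A$ to $(x,y)=(d^{-1/q}yA,\,y)$, where $y$ is a fresh uniform sign. Then $\|x\|_q=1$. A uniform row yields a distribution $\mathsf U$ under which $y$ is independent of $x$. In the planted case, conditionally on $Q$, the points are i.i.d. from a distribution $\mathsf D$ with $\mathrm{TV}(\mathsf D,\mathsf U)\le\pi$.

*Signal.* Define $\mathrm{gain}(f)=\mathbb E_{\mathsf D}[2yf-f^2]=1-4\mathcal L(\mathsf D,f)$. Let
$$t=\min\{(k/d)^{1/q},\ \pi k/2\},\qquad h=\frac{t\,d^{1/q}}k\,\mathbf 1_Q .$$
Then $\|h\|_p=t(d/k)^{1/q}\le1$ and $\mathbb E[y\,h\cdot x]=t\pi$. Since $\pi k\le1$ for large $N$,
$$\mathbb E(h\cdot x)^2\le t^2(\pi+1/k)\le 2t^2/k\le t\pi .$$
Hence $\mathrm{gain}(h)\ge t\pi$. As $\kappa\to1/2$, the exponent of $N$ in $t\pi$ tends to $-\frac{q+2}{2q+2}$.

*Simulating the past.* For two segments, give the learner $n$ of the points as its target sample and $n^2$ fresh points from $\mathsf U$. This is admissible because $\pi\le n^{-1/2}$.

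For gradual drift, let $z_i$ be the $i$-th point with probability $(1-i/n)_+$, and a fresh point from $\mathsf U$ otherwise. Consecutive laws differ by at most $\pi/n$. This is admissible with $\delta\asymp N^{\kappa-1}/n$, whose exponent in $N$ tends to $-3/2$.

In both cases, for $\kappa$ close to $1/2$, the promised excess loss is $o(t\pi)$. Let $f$ be the output, clipped to $[-1,1]$; clipping cannot increase the loss. With probability at least $1/2$, we have $\mathrm{gain}(f)\ge t\pi/2$.

*Testing.* On $n$ unused points, compute $Z=\sum_i(2y_if(x_i)-f(x_i)^2)$. Repeat the whole procedure $R$ times on disjoint rows. Declare the matrix planted if some run has $Z>N^{1/10}$.

In the uniform case, $\cosh(f)e^{-f^2/2}\le1$ gives $\mathbb E\,e^{Z/2}\le1$. The error probability is therefore at most $R\,e^{-N^{1/10}/2}$.

In the planted case, suppose $\mathrm{gain}(f)\ge t\pi/2$. Then $\mathbb Ef^2\le2\,\mathbb E[yf]\le2\pi$, so each summand has variance at most $18\pi$. Chebyshev's inequality gives
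$$\Pr[Z<nt\pi/4]\lesssim\frac{\pi}{n(t\pi)^2}.$$
As $\kappa\to1/2$, the exponent of the right-hand side tends to $\frac{q+2}{q+1}-\frac32\le-\frac16$. The exponent of $nt\pi$ tends to a value of at least $1/3$. Each run thus succeeds with probability at least $1/2-o(1)$, independently given $Q$. Both error probabilities vanish, which contradicts the conjecture.

For $p=1$ we have $d=N$. The ordinary conjecture states that a planted clique of size $\lceil2N^\kappa\rceil$ in a uniform random graph on $2N$ vertices cannot be detected in polynomial time. The off-diagonal $N\times N$ block of its adjacency matrix has $K,k\asymp N^\kappa$ with probability tending to one, so the same test applies. ∎

## 6 Conclusion

Learning individual weights jointly with the hypothesis can improve the rate of convergence under drift, and can do so in polynomial time. How much of the statistically possible improvement is efficiently attainable depends on the norm that defines the hypothesis set. Under gradual drift, and assuming the planted clique conjecture above, all of it is attainable exactly when $p\ge4/3$.

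The exact efficient exponent under gradual drift remains open for $1<p<4/3$. Our algorithm also takes upper bounds on the drift as input, and we have not evaluated it empirically.

## A Related Work

Hanneke and Kpotufe (2024) identify transfer regimes in which source and target data together give faster rates than either alone. Chaudhuri, Li, and Courtade (2025) study samples with different corruption rates, and their upper bounds are attained by discarding points beyond a threshold. Brennan and Bresler (2020) derive computational gaps for robust sparse estimation from planted clique variants.

Several of our ingredients have precedents.

- Shrinking differences between windows is a form of Haar wavelet denoising in time, used for drift by Baby et al. (2025).
- Program (2) is a relative of kernel mean matching (Huang et al., 2006). The analysis of its $\ell_1$ constraint follows that of the projection mechanism (Nikolov, Talwar, and Zhang, 2013).
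- Removing a ridge fit before treating the sparse part is the idea of the lava estimator (Chernozhukov, Hansen, and Liao, 2017).
- Lemma 1 is related to approximations of $\ell_p$–$\ell_q$ inner products in communication complexity (Andoni, Błasiok, and Filtser, 2023).
- Descent with gradients estimated on fresh subsamples follows Prasad et al. (2020).
- Lemma 2 below follows the chaining argument of Rudelson and Vershynin (2008).

## B Proof of Theorem 1

### B.1 Preliminaries

We say that an event holds *with high probability* if it fails with probability $O(e^{-cL})$ for an absolute $c>0$. We use $L^{O(1)}\mathrm{poly}(d/\epsilon)$ such events. For large $C_0$, they all hold with probability at least $1-\epsilon$.

We use Bernstein's inequality in Hilbert space (Pinelis, 1994). If the $X_i$ are independent, $\|X_i\|\le b$ and $\sum_i\mathbb E\|X_i\|^2\le V$, then with probability at least $1-2e^{-t}$,
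$$\Big\|\sum_i(X_i-\mathbb EX_i)\Big\|\lesssim\sqrt{Vt}+bt .$$

For a real random variable $X$, write $|X|_L=(\mathbb E|X|^L)^{1/L}$. By Markov's inequality, $|X|\le e|X|_L$ with high probability.

*Proof of Lemma 1.* Let $S=\lceil\log_2d\rceil$. Let $l_i(x)$ be the largest $l\in\{0,\dots,S\}$ with $|x_i|^q\le2^{-l}$, where $x_i$ here denotes a coordinate. Then $2^{-l_i(x)}\le2|x_i|^q+1/d$. Define
$$\phi_{i,l}(x)=3^{-1/2}\,2^{l/q-l/2}\,x_i\,1\{l=l_i(x)\},\qquad a_{i,l}=3^{1/2}\,2^{l/2}\,\mathbf e_{i,l}.$$
Then $|\langle a_{i,l},\phi(x)\rangle|\le1$ and $\|\phi(x)\|_2^2\le\frac13\sum_i2^{-l_i(x)}\le1$. Also,
$$g\cdot x=\Big\langle\sum_{i,l}g_i2^{-l/q}a_{i,l},\ \phi(x)\Big\rangle .$$
Assign the term $(i,l)$ to $v$ if $2^l|g_i|^p>\gamma^{-q}$, and to $u$ otherwise. A term of $v$ has coefficient of magnitude
$$|g_i|^p\,(2^l|g_i|^p)^{-1/q}\le\gamma|g_i|^p .$$
A term of $u$ has squared norm
$$3|g_i|^p\,(2^l|g_i|^p)^{1-2/q}\le3\gamma^{2-q}|g_i|^p .$$
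Summing, and using $3(S+1)\le L$, proves the lemma. ∎

**Lemma 2.** *Let $z_1,\dots,z_w$ be independent, with $w\le2\epsilon^{-2}$, and let $0\in\mathcal G\subseteq\mathsf H$. Suppose that $F_i(z,0)=0$ and that, for $t,t'\in[-1,1]$,*
$$|F_i(z,t)-F_i(z,t')|\le|t-t'|\,\big(B(z,t)+B(z,t')\big),\qquad 0\le B\le1 .$$
*Let $V=\sup_{g\in\mathcal G}\frac1w\sum_iB(z_i,g\cdot x_i)^2$ and*
$$Z=\sup_{g\in\mathcal G}\Big|\frac1w\sum_i\big(F_i(z_i,g\cdot x_i)-\mathbb EF_i(z_i,g\cdot x_i)\big)\Big|.$$
*Then $|Z|_L\lesssim L^2\sqrt{|V|_L/w}+1/w$.*

*Proof.* Let $\varrho(g,g')=\max_i|(g-g')\cdot x_i|$. For $2\le q<\infty$, the logarithm of the $s$-covering number of $\mathsf H$ under $\varrho$ is $O(qs^{-2}\log(2+w/s))$ (Zhang, 2002, Theorem 4). If $q>\max(2,\log d)$, replace $q$ by that maximum. This enlarges $\mathsf H$ and multiplies the input norms by at most $e$. In all cases, the log-covering number is $O(L^2/s^2)$ for $s\ge1/w$.

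Symmetrize and condition on the sample. The resulting Rademacher process has sub-Gaussian increments for the metric $2\sqrt{V/w}\,\varrho$. Passing to a $(1/w)$-net costs at most $2/w$. On that net, Dudley's inequality bounds the $L$-th moment norm of the supremum by a constant times
$$\sqrt{V/w}\,\Big(\int_{1/w}^2\frac Ls\,ds+\sqrt L\Big)\lesssim L^2\sqrt{V/w}.$$
Taking moments over the sample completes the proof. ∎

Let $\mathsf P$ be the average of the laws of the pilot points, so that $\mathrm{TV}(\mathsf P,\mathsf D)\le\epsilon$. Put $\Sigma=\mathbb E_{\mathsf P}xx^\top$, $\Gamma=\mathbb E_{\mathsf P}\phi\phi^\top$ and $\eta=L^5\epsilon$.

**Lemma 3.** *If $w_0\ge1/\epsilon$, then with high probability*
$$\big|\|g\|_{\widehat\Sigma}^2-\|g\|_\Sigma^2\big|\le\tfrac12\big(\|g\|_\Sigma^2+\eta\big)\quad\text{for all }g\in\mathsf H, \tag{3}$$
*and, for $p>1$, $\Gamma\preceq2\big(\widehat\Gamma+(L/w_0)I\big)$.*

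*Proof.* Apply Lemma 2 with $F_i=t^2$, $B=|t|$ and $\mathcal G=\{g\in\mathsf H:\|g\|^2_\Sigma\le\eta\}$. Since $V\le\eta+Z$, we get $|Z|_L\lesssim L^2\sqrt{\eta\epsilon}+L^4\epsilon$. Thus $Z\le\eta/2$ with high probability. Scaling any other $g\in\mathsf H$ down into $\mathcal G$ gives (3).

For the second claim, let $A=\Gamma+(L/w_0)I$. The matrix $A^{-1/2}(\widehat\Gamma-\Gamma)A^{-1/2}$ is a sum of independent centered matrices of norm at most $1/L$, with total variance at most $I/L$. By the matrix Bernstein inequality (Tropp, 2012), its norm exceeds $1/2$ with probability at most $2d'e^{-cL}$. ∎

From now on, we condition on a pilot sample satisfying Lemma 3. In iteration $k$, we also condition on the earlier subsequences. Then $r$ and $M$ are fixed, and the current points remain independent.

### B.2 Accuracy of One Correction

Let $\overline{\mathsf P}_w$ be the average law of the first $w$ current points, and let $G_w=\mathbb E_{\overline{\mathsf P}_w}[r(z)x]$. Fix a level with window $w$ and tolerance $\tau$.

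Let $\rho$ be the density of $\overline{\mathsf P}_{w/2}-\overline{\mathsf P}_w$ with respect to $\overline{\mathsf P}_w$. The windows are nested, so $|\rho|\le1$. The integral $\int|\rho|\,d\overline{\mathsf P}_w$ equals the total variation distance between the average laws of the two halves of the window, and is therefore at most $2\tau$.

Define the ideal weights $\alpha^*_i=\rho(z_i)/w$. For every bounded function $F$,
$$\mathbb E\sum_i\alpha_i^*F(z_i)=\mathbb E\,\frac1w\sum_is_iF(z_i)=\int F\,d(\overline{\mathsf P}_{w/2}-\overline{\mathsf P}_w). \tag{4}$$
Since $\tau w\ge1$, Bernstein's inequality gives $\|\alpha^*\|_1\lesssim L\tau$ with high probability.

**Lemma 4.** *With high probability, the solution $\alpha$ of (2) satisfies, for all $g\in\mathsf H$,*
$$\Big|g\cdot\Big(\sum_i\alpha_ir(z_i)x_i-(G_{w/2}-G_w)\Big)\Big|\lesssim L^5\epsilon+L^2\sqrt\epsilon\,\|g\|_{\widehat\Sigma}. \tag{5}$$

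*Proof.* The definitions give $\gamma^q\ge\tau^2/\epsilon\ge\epsilon$ and $\lambda w=L\gamma^q/\epsilon$. Hence
$$\lambda\ge L\epsilon^{2/p}\ge\frac L{w_0},\qquad \frac\tau{\lambda w}\le\frac\tau{\sqrt{\lambda w}}\le\epsilon . \tag{6}$$
In particular, $\Gamma\preceq2M$ by Lemma 3. Also, every $e\in\mathcal C'$ satisfies
$$\|e\|_{M^{-1}}\le\|e\|_2/\sqrt\lambda\le L^2\sqrt\epsilon. \tag{7}$$

*Step 1: splitting the noise.* Independently for each $i$, couple $z_i$ with $z_i'\sim\mathsf P$ so that $\Pr[z_i\ne z_i']\le2\tau$. Since $\sum_is_i=0$, we have $Y-f_{\alpha^*}=\xi+\zeta$, where
$$\xi=\frac1w\sum_is_i\big(\psi(z_i')-\mathbb E_{\mathsf P}\psi\big),\qquad
\zeta=\frac1w\sum_i\Big[s_i\big(\psi(z_i)-\psi(z_i')\big)-\rho(z_i)\psi(z_i)\Big].$$
By (4), $\mathbb E\zeta=0$. The summands of $\zeta$ have norm at most $3/w$ and total second moment $O(\tau/w)$. Their inner products with any $a\in\mathcal A$ are also at most $3/w$ in magnitude. With high probability, therefore,
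$$\|\zeta\|_2\lesssim L\sqrt{\tau/w},\qquad\max_{a\in\mathcal A}|\langle a,\zeta\rangle|\lesssim L/\sqrt w .$$
Thus $\zeta\in\mathcal C'$. The same argument gives $f_{\alpha^*}-\mathbb EY\in\mathcal C'$.

Next, fix $b$ with $\|b\|_M\le1$. Then $|\langle b,\phi\rangle|\le\lambda^{-1/2}\le\sqrt w$ and $\mathbb E_{\mathsf P}\langle b,\phi\rangle^2\le2$. With high probability,
$$|\langle b,\xi\rangle|\lesssim L/\sqrt w. \tag{8}$$
For $a\in\mathcal A$, write $\lambda M^{-1}a=a-M^{-1}\widehat\Gamma a$. The last vector has $M$-norm at most $\|a\|_{\widehat\Gamma}\le1$, so (8) applies to it. The same bound holds for $\langle a,\xi\rangle$, because $|\langle a,\phi\rangle|\le1$. Hence $\xi\in\mathcal C$, and $\alpha^*$ is feasible for (2).

Finally, condition on $(z_l,z_l')$ and take $b=\sqrt\lambda\,M^{-1}\psi(z_l)$, which has $\|b\|_M\le1$. The argument for (8) applies to the terms $i\ne l$, and the term $i=l$ is at most $2/\sqrt w$. With high probability,
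$$\max_l|\langle M^{-1}\psi(z_l),\xi\rangle|\lesssim L/\sqrt{\lambda w}. \tag{9}$$

*Step 2: error in the $M^{-1}$-norm.* Let $E=f_\alpha-f_{\alpha^*}$. Compare the objective of (2) at $\alpha$ and at $\alpha^*$, allowing optimization error $\epsilon$:
$$\|E\|^2_{M^{-1}}\le2\langle\xi,M^{-1}E\rangle+2\langle\zeta,M^{-1}E\rangle+\epsilon .$$
By (9), (6) and $\|\alpha-\alpha^*\|_1\lesssim L^2\tau$, the first term is $O(L^3\epsilon)$. By (7), the second is at most $2L^2\sqrt\epsilon\,\|E\|_{M^{-1}}$. Thus $\|E\|_{M^{-1}}\lesssim L^2\sqrt\epsilon$.

Both $\alpha$ and $\alpha^*$ are feasible, and $f_{\alpha^*}-\mathbb EY\in\mathcal C'$. We can therefore write
$$f_\alpha-\mathbb EY=e_1+e_2,\qquad e_1\in2\mathcal C,\quad e_2\in3\mathcal C'.$$
The bound on $E$ and (7) give $\|e_1\|_{M^{-1}}\lesssim L^2\sqrt\epsilon$.

*Step 3: error against $\mathsf H$.* Take $u$ and $v$ from Lemma 1. They satisfy
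$$\sqrt\lambda\,\|u\|_2\le L\sqrt\epsilon,\qquad\|c\|_1/\sqrt w\le L\epsilon,\qquad\|u+v\|_{\widehat\Gamma}=\|g\|_{\widehat\Sigma}.$$
The left-hand side of (5) equals $|\langle e_1+e_2,u+v\rangle|$. By (7) and the definition of $\mathcal C'$,
$$|\langle e_2,u\rangle|+|\langle e_2,v\rangle|\lesssim L^3\epsilon .$$
For $e_1$, use the identity
$$u+v=M^{-1}\widehat\Gamma(u+v)+\lambda M^{-1}u+\lambda M^{-1}v .$$
The first two vectors have $M$-norms at most $\|g\|_{\widehat\Sigma}$ and $\sqrt\lambda\|u\|_2$, respectively. The inner product of $e_1$ with the third is $O(L^3\epsilon)$, by the definition of $\mathcal C$. Hence
$$|\langle e_1,u+v\rangle|\lesssim L^2\sqrt\epsilon\,\big(\|g\|_{\widehat\Sigma}+L\sqrt\epsilon\big)+L^3\epsilon .$$
This proves (5). ∎

### B.3 Convergence

Let $\Phi(h)=\mathcal L(\mathsf P,h)$, so that $\nabla\Phi(h_{k-1})=\mathbb E_{\mathsf P}[r(z)x]$. We have
$$G_{w_0}=G_{w_J}+\sum_{j=1}^J(G_{w_{j-1}}-G_{w_j}).$$
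For $g\in\mathsf H$, the error of $g\cdot\widehat G$ has three sources.

- Replacing $\nabla\Phi(h_{k-1})$ by $G_{w_0}$ costs at most $4\epsilon$, since $\mathrm{TV}(\overline{\mathsf P}_{w_0},\mathsf P)\le2\epsilon$.
- Replacing $G_{w_J}$ by its empirical mean costs $O(L^2\epsilon)$, by Lemma 2 with $F_i=r(z)t$ and $B=1$.
- Each of the $J\le L$ corrections satisfies (5).

Sum these errors and apply the arithmetic-geometric mean inequality. For all $g\in2\mathsf H$,
$$|g\cdot(\widehat G-\nabla\Phi(h_{k-1}))|\le\tfrac12\|g\|^2_{\widehat\Sigma}+O(L^6\epsilon). \tag{10}$$

Write $h=h_{k-1}$ and $g_+=h_k-h$. Let $h^\circ$ minimize $\Phi$ over $\mathsf H$, and put $g=(h^\circ-h)/9$. The expansion $\Phi(h+g')=\Phi(h)+\nabla\Phi(h)\cdot g'+\frac14\|g'\|_\Sigma^2$ is exact. Using (3), (10) and the optimality of $h_k$ in (1), we obtain
$$\begin{aligned}
\Phi(h_k)-\Phi(h)&\le\widehat G\cdot g_++\|g_+\|^2_{\widehat\Sigma}+O(L^6\epsilon)\\
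&\le\widehat G\cdot g+\|g\|^2_{\widehat\Sigma}+O(L^6\epsilon)\\
&\le\nabla\Phi(h)\cdot g+\tfrac94\|g\|_\Sigma^2+O(L^6\epsilon)\\
&=\tfrac19\big(\Phi(h^\circ)-\Phi(h)\big)+O(L^6\epsilon).
\end{aligned}$$
Iterating gives $\Phi(h_{L-1})-\Phi(h^\circ)\le(8/9)^{L-1}+O(L^6\epsilon)$. Since $|\Phi-\mathcal L(\mathsf D,\cdot)|\le\epsilon$ on $\mathsf H$, Theorem 1 follows. ∎

## C Proof of Proposition 3

### C.1 Upper Bound

Run MDRIFT with the schedule of $(\mathrm C_2)$, that is, $w_0=\lceil1/\epsilon\rceil$ and $\tau_j=2^{j/2}\epsilon$. Appendix B.3 uses only (3) and (5). It therefore suffices to replace (2) by a procedure that satisfies (5).

At level $j$, set $\gamma=2^{-j/2}$, so that $\tau\gamma=\epsilon$ and $\gamma^2w=w_0$. Let $\mathrm{sh}(t)=\operatorname{sign}(t)(|t|-\gamma)_+$ and $\mathcal G=\{g\in\mathsf H:\|g\|_{\widehat\Sigma}^2\le\eta\}$. Subject to $\|\alpha\|_1\le L^2\tau$, choose $\alpha$ to minimize
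$$\Psi(\alpha)=\sup_{g\in\mathcal G}\Big|\sum_i(s_i/w-\alpha_i)\,r(z_i)\,\mathrm{sh}(g\cdot x_i)\Big|.$$

We first bound $\Psi(\alpha^*)$. Let $V_0=\sup_{g\in\mathcal G}\frac1w\sum_i\min\{(g\cdot x_i)^2,\gamma^2\}$. By (3), for each fixed $g\in\mathcal G$ this average has mean at most $3\eta+2\tau\gamma^2\lesssim\eta$. Lemma 2 with $F_i=\min(t^2,\gamma^2)$ and $B=\min(|t|,\gamma)$ gives
$$|V_0|_L\lesssim\eta+L^2\sqrt{|V_0|_L/w},$$
and hence $|V_0|_L\lesssim\eta$. Apply Lemma 2 again, with $F_i=\frac12(s_i-\rho)\,r\,\mathrm{sh}(t)$ and $B=\min(|t|,\gamma)/\gamma$. The total mean vanishes by (4). With high probability,
$$\Psi(\alpha)\le\Psi(\alpha^*)\lesssim L^2\sqrt{\eta/w_0}+1/w\lesssim L^5\epsilon .$$
Since $|t-\mathrm{sh}(t)|\le\gamma$, every $g\in\mathcal G$ satisfies
$$\Big|\sum_i(\alpha_i-\alpha_i^*)\,r(z_i)\,g\cdot x_i\Big|\le2\Psi(\alpha^*)+2L^2\tau\gamma\lesssim L^2\sqrt{\eta\epsilon}.$$

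It remains to compare $\sum_i\alpha_i^*r(z_i)\,g\cdot x_i$ with its mean $g\cdot(G_{w/2}-G_w)$. Apply Lemma 2 with $F_i=\rho\,r\,t$ and $B=|\rho|$. Bernstein's inequality gives $|V|_L\lesssim L\tau$, and $\tau/w\le\epsilon^2$. The deviation is therefore $O(L^3\epsilon)$ with high probability.

The total error on $\mathcal G$ is $O(L^2\sqrt{\eta\epsilon})$. Scaling any other $g\in\mathsf H$ down into $\mathcal G$ gives (5). ∎

### C.2 Lower Bound

Let $x^{(1)},\dots,x^{(k)}$ be the rows of a $k\times k$ Hadamard matrix $A$, scaled by $k^{-1/q}$. Set $b=1/(2\sqrt k)$. For $\sigma\in\{\pm1\}^k$, the vector $h_\sigma=b\,k^{1/q-1}A^\top\sigma$ satisfies
$$h_\sigma\cdot x^{(l)}=b\sigma_l,\qquad\|h_\sigma\|_p\le k^{1/p-1/2}\|h_\sigma\|_2=\tfrac12 .$$

Every distribution gives mass $\epsilon$ to each $x^{(l)}$ and the remaining mass to $(0,0)$. At $x^{(l)}$, the label is a sign with mean $b\sigma_l$ under $\mathsf D$, and with mean $\nu_ib\sigma_l$ under $\mathsf P_i$, where
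$$\nu_i=\big(1-\Delta_i/(\epsilon\sqrt k)\big)_+ .$$
Changing $\nu$ to $\nu'$ changes the law by $\epsilon\sqrt k\,|\nu-\nu'|/4$ in total variation. Both drift constraints therefore hold.

Draw $\sigma$ uniformly. A sign with mean $\mu$ has relative entropy at most $\mu^2$ with respect to a fair sign. At most $k/(16\epsilon)$ points have $\nu_i\neq0$. The mutual information between $\sigma$ and the sample is thus at most
$$\frac k{16\epsilon}\cdot k\epsilon\cdot b^2=\frac k{64}.$$
By Hoeffding's inequality, a Hamming ball of radius $k/4$ has uniform measure at most $e^{-k/8}$. By Fano's inequality, any estimate of $\sigma$ has at most $k/4$ errors with probability at most
$$\frac{k/64+\log2}{k/8},$$
which is less than $1/2$ for $k\ge16$.

Apply this to the signs of $f(x^{(l)})$. The regression function is $h_\sigma\in\mathsf H$, so each wrong sign contributes at least $\epsilon b^2/4$ to $\mathcal E(f)$. For some $\sigma$, therefore, $\mathcal E(f)\ge\epsilon/64$ with probability more than $1/2$. ∎

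**Remark.** For $p=2$ and $k=1/\epsilon$, changing $\nu$ to $\nu'$ changes the loss of every $h\in\mathsf H$ by at most $\epsilon|\nu-\nu'|/4$. If only the *discrepancy* between consecutive distributions is bounded by $\delta$, one can thus take $\nu_i=(1-i\delta/\epsilon)_+$, and the same proof gives a lower bound of order $\delta^{1/3}$. Any improvement on the classical rate needs more than a bound on the discrepancy.

## D Proof of Proposition 5

Let $x$ be uniform on the basis vectors $\mathbf e_1,\dots,\mathbf e_k$, which we call cells. Draw a special cell $I$ uniformly, independently of the inputs.

- In every other cell, the label is a sign with mean $b=1/(2\sqrt k)$ under all distributions.
- In cell $I$, the target label is $1/2$. Under $\mathsf P_i$, it is changed to $-1/2$ with probability $\min(1,k\Delta_i)$.

The drift constraints hold, and the target regression function belongs to $\mathsf H$.

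If the weighted sum of labels in a cell is non-positive, so is the corresponding coordinate of the minimum-norm solution. Otherwise, setting that coordinate to zero would reduce the norm without increasing the objective. Such a cell contributes at least $1/(16k^2)$ to the excess loss, and at least $1/(16k)$ if it is cell $I$.

Let $A_l$ and $F_l$ be the total weights of the near and the remaining points in cell $l$, before the multipliers $c,c'$ are applied. Order the cells by $A_l/(A_l+F_l)$, taking the ratio to be one for cells of weight zero. This order is independent of $I$. With probability $1/2$, cell $I$ is in the lower half; assume this event. At least $k/4$ cells in the upper half contain at most $k/64$ near points.

Call such a cell *bad* if the weighted sum of its near labels is at most $-4bA_l$ and the weighted sum of its other labels is at most $4bF_l$. To bound the probability of this event, generate each label so that $y_i\le\sigma_i+2\beta_i$, where the $\sigma_i$ are fair signs, the $\beta_i$ are Bernoulli$(b)$, and all are independent. Let $\omega$ be the vector of near weights in the cell.

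- By the Paley–Zygmund inequality, $\sum_i\omega_i\sigma_i\le-\|\omega\|_2/2\le-8bA_l$ with probability at least $3/32$.
- By Markov's inequality, $2\sum_i\omega_i\beta_i\le4bA_l$ with probability at least $1/2$.
- By symmetry and Markov's inequality, the condition on the other labels holds with probability at least $1/4$.

These events are independent, so the cell is bad with probability at least $3/256$.

Now fix any multipliers. If the weighted label sum in cell $I$ is non-positive, then $\mathcal E\ge1/(16k)$. If it is positive, then $cA_I>c'F_I$, because all non-near labels there equal $-1/2$. By the ordering, $cA_l\ge c'F_l$ throughout the upper half. Every bad cell then has weighted label sum at most $4b(c'F_l-cA_l)\le0$.

In both cases, and for every ridge parameter, $\mathcal E$ is at least the number of bad cells divided by $16k^2$. Taking expectations gives $\mathbb E\,\mathcal E\gtrsim1/k$ on average over $I$, and hence for some $I$. ∎
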